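# Convergence Threshold and Worst-Case Local Rate of the Li–Fang–Cao Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient method of Li, Fang and Cao has two parameters $\mu>\lambda\ge0$. We allow $\lambda$ to be negative and study the method under a strong Wolfe line search with constants $\delta\le1/4$ and $\sigma\le1/2$. Under the usual assumptions, it is globally convergent if and only if $\lambda\ge-1-\mu/(1+\sigma)$. For $\sigma\le1/4$ and $1+\lambda+\mu\ge2\mu\sigma$, we determine its worst-case asymptotic rate at a nondegenerate minimizer with condition number $\kappa\ge2$. Up to absolute constants, the number of iterations per digit is
$$\sigma/\gamma+\sqrt{(1+\sigma/\gamma)\kappa}+(\gamma+\sigma)\kappa,\qquad \gamma=\frac{1+\lambda+\mu}{1+2\mu}.$$
In this range, the choice $\lambda=-1$, $\mu=\kappa^{-1/2}$ has the best order for all $\sigma$ at once.

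**Keywords:** *conjugate gradient method, strong Wolfe line search, global convergence, rate of convergence.*

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g$. To solve
$$\min f(x),\tag{1}$$
a conjugate gradient method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{2}$$
where $g_k=g(x_k)$. Classical choices of $\beta_k$ include the Fletcher–Reeves (FR) and conjugate descent (CD) formulas [2]. Li, Fang and Cao [1] combined their denominators and set
$$\beta_k=\frac{(\mu-\lambda)\|g_k\|^2}{(1+\mu)\|g_{k-1}\|^2-\mu g_{k-1}^Td_{k-1}}.\tag{3}$$
They proved global convergence for $\mu>\lambda\ge0$ and a strong Wolfe tolerance $\sigma<1/2$.

With exact line searches, (3) becomes $(1-\gamma)\beta_k^{FR}$, where
$$\gamma=\frac{1+\lambda+\mu}{1+2\mu}.$$
We call $\gamma$ the damping. It exceeds $1/2$ throughout the range of [1]. It vanishes at $\lambda=-1-\mu$, where (3) belongs to the family of Dai and Yuan [3]. This raises the question of how far $\lambda$ can be lowered for a given $\sigma$, and how the speed of the method changes along the way.

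We show that the limit is $\lambda_*=-1-\mu/(1+\sigma)$ when $\sigma\le1/2$ and the Armijo constant is at most $1/4$. When $\sigma\le1/4$ and $1+\lambda+\mu\ge2\mu\sigma$, we show that the worst-case asymptotic convergence factor at a nondegenerate minimizer with condition number $\kappa\ge2$ is $\exp(-\Theta(1/N))$, where
$$N=K+\sqrt{K\kappa}+\gamma K\kappa,\qquad K=1+\sigma/\gamma.\tag{4}$$
The main case is $\gamma\ll\sigma$, in which the line search errors are much larger than the damping. The errors can then multiply the effective condition number by $K$, and they can separately impose a cost of $K$ iterations per digit. Our upper bound shows that they can do no more.

Global convergence of the FR method is due to Al-Baali [4], and Gilbert and Nocedal [5] extended it to $|\beta_k|\le\beta_k^{FR}$. Our convergence proof follows these papers and the idea of controlling products of the ratios $\beta_k/\beta_k^{FR}$ [6, 7]. Dai and Yuan [8] showed that the CD method can fail when steps overshoot, and our counterexample uses the same effect.

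Rates are known for restarted methods with exact or increasingly accurate searches [9, 10], and for exact searches without restarts [11–13]. Karimi and Vavasis [14] obtain optimal rates by switching to an accelerated gradient method. These results do not give the dependence on a fixed tolerance $\sigma$. Our slow examples build on the zigzag of Akaike [15] and the rotating FR iterates of Powell [16].

Section 2 gives the algorithm and its descent property. Section 3 establishes the threshold. Section 4 proves the upper bound on the rate, and Section 5 shows that its order is attained.

## 2. Algorithm

The only change from [1] is the range of $\lambda$.

**Algorithm 1:**

Step 1. Choose $x_1\in R^n$, $0<\delta<\sigma\le1/2$, $\mu>0$ and $\lambda<\mu$. Put $k=1$.

Step 2. Stop if $g_k=0$. Otherwise form $d_k$ from (2) and (3).

Step 3. Take any $\alpha_k>0$ with
$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g(x_k+\alpha_kd_k)^Td_k|\le-\sigma g_k^Td_k.\tag{5}$$

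Step 4. Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 2.

We consider infinite runs. Write
$$a=\frac{1+\mu}{\mu-\lambda},\quad b=\frac{\mu}{\mu-\lambda},\quad \Lambda=a+\frac b{1+\sigma},\quad \nu=\frac{\mu}{(1+\mu)(1+\sigma)+\mu}<\frac12 .$$
Then $a=\Lambda(1-\nu)$ and $b=\Lambda\nu(1+\sigma)$. The condition $\lambda\ge\lambda_*$ is equivalent to $\Lambda\ge1$.

We rescale the directions. Let $G_k=\|g_k\|^2$, $h_1=1/G_1$, $h_k=h_{k-1}/\beta_k$, and
$$p_k=-h_kd_k,\quad t_k=\alpha_k/h_k,\quad P_k=\|p_k\|^2,$$
$$B_k=h_kG_k,\quad R_k=g_k^Tp_k,\quad S_k=g_{k+1}^Tp_k .$$
Put $p_0=0$ and $S_0=0$. Then $B_1=R_1=1$, and (2), (3) become
$$x_{k+1}=x_k-t_kp_k,\qquad p_k=p_{k-1}+h_kg_k,\qquad B_{k+1}=aB_k+bR_k.\tag{6}$$
Consequently
$$R_k=B_k+S_{k-1},\qquad P_k-P_{k-1}=h_k(B_k+2S_{k-1}).\tag{7}$$
The conditions (5) read $f(x_k)-f(x_{k+1})\ge\delta t_kR_k$ and $|S_k|\le\sigma R_k$.

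For $f(x)=\frac12x^TAx$ with $A$ positive definite, we also have
$$g_{k+1}=g_k-t_kAp_k,\quad t_k=\frac{R_k-S_k}{p_k^TAp_k},\quad f(x_k)-f(x_{k+1})=\frac{t_k(R_k+S_k)}2.\tag{8}$$
Hence, on such a quadratic with $\delta\le1/4$, every value $S_k\in[-\sigma R_k,\sigma R_k]$ is produced by a step satisfying (5).

**Theorem 1** Let $\lambda\ge\lambda_*$ and $V_k=(1-\nu)B_k+\nu R_k$. Then $V_k$ is nondecreasing, and
$$\nu V_k\le R_k\le2V_k,\qquad g_k^Td_k\le-\frac\nu{1+\nu}\|g_k\|^2\qquad\forall k\ge1.\tag{9}$$

**Proof** The inequalities hold for $k=1$. Assume that they hold for $k$. By (6), $B_{k+1}=\Lambda(V_k+\nu\sigma R_k)$, so
$$V_{k+1}=B_{k+1}+\nu S_k\ge V_k+\nu(\sigma R_k+S_k)\ge V_k .$$
Moreover $|S_k|\le V_k\le V_{k+1}$. Thus $R_{k+1}=V_{k+1}+(1-\nu)S_k$ lies between $\nu V_{k+1}$ and $2V_{k+1}$, and $B_{k+1}\le(1+\nu)V_{k+1}$. Since $g_{k+1}^Td_{k+1}=-G_{k+1}R_{k+1}/B_{k+1}$, the induction is complete. ∎

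## 3. Global Convergence

We use the hypotheses of [1].

**Assumption A** The set $\{x:f(x)\le f(x_1)\}$ is bounded, and $g$ is Lipschitz continuous on a neighborhood of it.

**Lemma 1** [17] Under Assumption A, descent directions and steps satisfying (5) obey $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$.

**Theorem 2** If Assumption A holds and $\lambda\ge\lambda_*$, then Algorithm 1 gives $\liminf_{k\to\infty}\|g_k\|=0$.

**Proof** Suppose that $G_k\ge\varepsilon>0$ for all $k$. By (7) and (9),
$$P_k-P_{k-1}=B_k(2R_k-B_k)/G_k\le R_k^2/G_k\le4V_k^2/\varepsilon .$$
Since $V_k$ is nondecreasing, $P_k\le4kV_k^2/\varepsilon$. Therefore $(g_k^Td_k)^2/\|d_k\|^2=R_k^2/P_k\ge\nu^2\varepsilon/(4k)$, contrary to Lemma 1. ∎

A single problem rules out all smaller values of $\lambda$.

**Theorem 3** Let $\lambda<\lambda_*$ and $\delta\le1/4$. Take $f(x)=\frac12x^TAx$ with $A=\mathrm{diag}(1,16)$, and $x_1=(64,1)^T$. Then Algorithm 1 has a run in which every direction is a descent direction and $\inf_k\|g_k\|>0$.

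**Proof** Since $\Lambda<1$, the equation $\zeta=a+b\zeta/(\zeta+\sigma)$ has a root $\zeta\in(0,1)$. Put $r=\zeta/(\zeta+\sigma)$, so that $(a+b)r<a+br=\zeta$. Choose
$$S_1=-(a+b)(1-r),\qquad S_k=-\sigma R_k\quad(k\ge2).$$
The first choice is admissible because $|S_1|=\sigma(a+b)r/\zeta<\sigma$. For $k\ge2$, induction gives
$$B_k=(a+b)\zeta^{k-2},\qquad R_k=rB_k,\qquad S_{k-1}=-(1-r)B_k .$$
So, from $k=1$ on, $R_k$ is positive, decreasing and summable, and $S_k$ is increasing.

Let $U_k=p_k^TAp_{k-1}/h_k$ and $U_k'=g_{k+1}^Tg_k/t_k$. Expanding $g_{k+1}^T(p_k-p_{k-1})$ and $(g_k-g_{k+1})^Tp_{k+1}$ by (6) and (8), we find
$$U_k'=U_k+\frac{S_k-S_{k-1}}{t_kh_k},\qquad U_{k+1}=U_k'+\frac{R_k-R_{k+1}}{t_kh_{k+1}}.\tag{10}$$
In particular, $\alpha_1U_2=S_1+(1-R_2)\beta_2$. Here $1-R_2>\zeta-R_2=a(1-r)$, and a direct calculation gives
$$(a+b)\beta_2=G_2/G_1=S_1^2+\tfrac{225}{64}(1-S_1)^2>3 .$$
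Also $b<a$ and $a+b=\Lambda(1+\nu\sigma)<5/4$, whence $(a+b)^2<3a$. It follows that $U_2>0$.

By (10), $U_k'\ge U_2$ for all $k\ge2$. Thus no gradient vanishes, and
$$t_k\le\|g_k\|\|g_{k+1}\|/U_2\le32f(x_k)/U_2 .$$
By (8), $f(x_{k+1})\ge(1-16R_k/U_2)f(x_k)$ for $k\ge2$. As $f(x_k)>0$ and $\sum R_k<\infty$, the values $f(x_k)$ have a positive limit. Finally $G_k\ge2f(x_k)$. ∎

## 4. Rate of Convergence

In this section and the next we assume
$$\sigma\le1/4,\qquad 1+\lambda+\mu\ge2\mu\sigma.\tag{11}$$
The second condition holds for every $\lambda\ge-1$. For comparison, the threshold of Section 3 is $1+\lambda+\mu\ge\mu\sigma/(1+\sigma)$.

**Lemma 2** Under (11), the numbers $\theta_k=B_k/B_{k+1}$ and $S_k$ satisfy
$$\gamma/4\le1-\theta_k\le2\gamma,\qquad |S_{k-1}|,\ |S_k|\le\tfrac43\sigma B_k\le\tfrac13B_k.\tag{12}$$
In particular, $B_k$ and $P_k$ are increasing.

**Proof** Suppose that $|S_{k-1}|\le\frac43\sigma B_k$, as is true for $k=1$. Then $r_k=R_k/B_k$ satisfies $|r_k-1|\le\frac43\sigma\le\frac13$, which gives the bound on $S_k$. In
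$$1-\theta_k=\frac{1+\lambda+\mu r_k}{1+\mu+\mu r_k},$$
the numerator lies between $\frac13$ and $\frac53$ times $1+\lambda+\mu$. The denominator lies between $\frac56$ and $\frac76$ times $1+2\mu$. This proves the bounds on $\theta_k$. Hence $B_{k+1}>B_k$, and the induction continues. The claim about $P_k$ follows from (7). ∎

**Assumption B** The iterates converge to a stationary point $x^*$, near which $f$ is twice continuously differentiable. The matrix $\nabla^2f(x^*)$ is positive definite, with condition number at most $\kappa$.

Under Assumption B, choose $0<m<L$ with $L/m\le2\kappa$ and $mI\preceq\nabla^2f\preceq LI$ on a ball around $x^*$. For large $k$, let $A_k$ be the average of $\nabla^2f$ over $[x_k,x_{k+1}]$, and put
$$Q_k=p_k^TA_kp_k,\qquad e_k=x_k-x^*,\qquad F_k=2(f(x_k)-f(x^*)).$$
Then $A_{k+1}-A_k\to0$, and
$$g_{k+1}=g_k-t_kA_kp_k,\qquad t_kQ_k=B_k+S_{k-1}-S_k\le2B_k.\tag{13}$$
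Taylor's theorem and the bound $t_kP_k\le2B_k/m$ give
$$F_k\ge m\|e_k\|^2,\quad g_k^Te_k=(1+o(1))F_k,\quad F_k-F_{k+1}=t_k\big(R_k+S_k+o(B_k)\big).\tag{14}$$

The next lemma says that the steps $\alpha_k=t_kh_k$ are eventually at least of order $1/(KL)$.

**Lemma 3** Under (11) and Assumption B, $G_kQ_k\le48KLB_k^2$ for all large $k$.

**Proof** Put $Z_k=g_k^TA_kp_k$, $Z_k'=g_{k+1}^TA_kp_k$, $W_k=Z_k+Z_k'$ and $\xi_k=\sqrt{G_kQ_k/L}/B_k$. We measure the loss of conjugacy by
$$J_k=G_k\,p_k^TA_kp_{k-1}=G_kQ_k-B_kZ_k .$$
By (6),
$$J_{k+1}=G_{k+1}Q_k+B_{k+1}Z_k'+E_k,\qquad E_k=G_{k+1}p_{k+1}^T(A_{k+1}-A_k)p_k .$$
Since $P_k\le P_{k+1}$, we have $E_k=o(B_{k+1}^2\xi_{k+1}^2)$. Using $G_k-G_{k+1}=t_kW_k$ and (13), we obtain
$$J_{k+1}-J_k=(S_k-S_{k-1})W_k+(B_{k+1}-B_k)Z_k'+E_k.\tag{15}$$

Although $W_k$ may be large, its increments are controlled. Indeed,
$$0\le Z_k-Z_k'=t_k\|A_kp_k\|^2\le2LB_k,$$
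$$Z_{k+1}-Z_k'=h_{k+1}g_{k+1}^TA_{k+1}g_{k+1}+o(B_{k+1}\xi_{k+1}),$$
and the first term on the last right-hand side lies in $[0,LB_{k+1}]$. Since
$$W_{k+1}-W_k=2(Z_{k+1}-Z_k')-(Z_k-Z_k')-(Z_{k+1}-Z_{k+1}'),$$
we get $|W_{k+1}-W_k|\le4LB_{k+1}+o(B_{k+1}\xi_{k+1})$.

Define $z_k=(J_k-S_{k-1}W_k)/(LB_k^2)$. We have $|Z_k|\le LB_k\xi_k$ and $|Z_k'|\le LB_k(\xi_k+2)$. Hence $z_k\ge\xi_k^2-2\xi_k-1$, and so
$$\xi_k+2\le z_k+6,\qquad \xi_k^2\le2z_k+6 .$$
By (15), the numerator of $z_k$ changes in one step by $S_k(W_k-W_{k+1})+(B_{k+1}-B_k)Z_k'+E_k$. Therefore
$$\begin{aligned}z_{k+1}&\le\theta_k^2z_k+\theta_k(1-\theta_k)(\xi_k+2)+6\sigma+o(1+\xi_{k+1}^2)\\&\le\theta_kz_k+6(1-\theta_k)+6\sigma+o(1+\xi_{k+1}^2).\end{aligned}$$
For $y_k=\max\{z_k-6,0\}$ this yields
$$y_{k+1}\le(1-\gamma/4)y_k+6\sigma+o(1+y_{k+1}).$$
Thus $\limsup y_k\le24\sigma/\gamma$, and $\limsup\xi_k^2\le18+48\sigma/\gamma<48K$. ∎

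We next bound the directions. Here a power of $F_k$ absorbs the line search errors.

**Lemma 4** Assume (11) and Assumption B, and let $\varphi_k=F_k^{12\sigma}$. For every sufficiently large $k_0$ there is a constant $C_0$ such that, for $k\ge k_0$,
$$\varphi_k\sqrt{F_kP_k}\le C_0+\frac{21\,T_k}{4\sqrt m},\qquad T_k=B_{k_0}\varphi_{k_0}+\sum_{j=k_0+1}^k(B_j-B_{j-1})\varphi_j.\tag{16}$$

**Proof** Put $c=1+3\sigma\le7/4$ and
$$Y_k=p_k^Te_k,\quad Y_k'=p_k^Te_{k+1},\quad \Psi_k=\varphi_k^2F_kP_k,\quad \Psi_k'=\varphi_{k+1}^2F_{k+1}P_k\le\Psi_k .$$
By (14), both $\varphi_k|Y_k|$ and $\varphi_{k+1}|Y_k'|$ are at most $\sqrt{\Psi_k/m}$.

Since $Y_{k+1}-Y_k'=h_{k+1}g_{k+1}^Te_{k+1}$, relations (7), (12) and (14) give, for large $k$,
$$\Psi_{k+1}-\Psi_k'\le cB_{k+1}\varphi_{k+1}^2(Y_{k+1}-Y_k').$$
Also $Y_k-Y_k'=t_kP_k$, and $F_k-F_{k+1}\ge(1-3\sigma)t_kB_k$ for large $k$. The function $F^{1+24\sigma}$ is convex, and $(1+24\sigma)(1-3\sigma)\ge c$ because $\sigma\le1/4$. Hence
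$$\Psi_k-\Psi_k'\ge(1+24\sigma)\varphi_{k+1}^2(F_k-F_{k+1})P_k\ge cB_k\varphi_{k+1}^2(Y_k-Y_k').$$
For $\Gamma_k=\Psi_k-cB_k\varphi_k^2Y_k$, these two inequalities imply
$$\begin{aligned}\Gamma_{k+1}-\Gamma_k&\le cB_k(\varphi_k^2-\varphi_{k+1}^2)Y_k-c(B_{k+1}-B_k)\varphi_{k+1}^2Y_k'\\&\le c\sqrt{\Psi_k/m}\,\big[2B_k(\varphi_k-\varphi_{k+1})+(B_{k+1}-B_k)\varphi_{k+1}\big].\end{aligned}$$

Summation by parts shows that $T_k=B_k\varphi_k+\sum_{j=k_0}^{k-1}B_j(\varphi_j-\varphi_{j+1})$. With $\Psi_k^*=\max_{k_0\le j\le k}\Psi_j$, we therefore obtain
$$\Psi_k\le|\Gamma_{k_0}|+3cT_k\sqrt{\Psi_k^*/m}.$$
The right-hand side is nondecreasing in $k$, so it also bounds $\Psi_k^*$. Solving the resulting quadratic inequality gives (16). ∎

**Theorem 4** Under (11) and Assumption B, with $N$ given by (4),
$$f(x_k)-f(x^*)=O\big(\exp(-10^{-6}k/N)\big).$$

**Proof** Put $\eta=10^{-6}/N$, so that $12\sigma\eta\le\gamma/8$. Suppose that $e^{\eta k}F_k$ is unbounded. Then there are arbitrarily large $k$ with
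$$F_{k+1}\ge e^{-\eta(k+1)},\qquad F_j\le e^{\eta(k+1-j)}F_{k+1}\quad(k_0\le j\le k).\tag{17}$$
We consider only such $k$.

By (12), $B_k/B_j\ge e^{\gamma(k-j)/4}$. Hence $B_k\varphi_{k+1}\to\infty$ and $\varphi_j\le e^{1/8}\varphi_{k+1}\sqrt{B_k/B_j}$. Since $(B_j-B_{j-1})/\sqrt{B_j}\le2(\sqrt{B_j}-\sqrt{B_{j-1}})$, we get $T_k\le2e^{1/8}B_k\varphi_{k+1}$. As $\frac{21}2e^{1/8}<12$ and $F_{k+1}\le F_k$, Lemma 4 gives, for large $k$,
$$F_{k+1}P_k\le144B_k^2/m.\tag{18}$$

On the other hand, (7) and (12)–(14) show that, for all large $j$,
$$P_j-P_{j-1}\ge\frac{B_j^2}{3G_j},\qquad F_j-F_{j+1}=\frac{R_j^2-S_j^2+o(B_j^2)}{Q_j}\ge\frac{3B_j^2}{8Q_j}.$$
By Lemma 3, the product of these two differences is at least $B_j^2/(384KL)$.

Let $\ell=\lceil\min\{\sqrt{K\kappa},1/(2\gamma)\}\rceil$. Since $B_j\ge(1-2\gamma(k-j))B_k$, we have $\sum_{j=k+1-\ell}^kB_j\ge\ell B_k/2$. As in the classical polynomial-free analysis of linear conjugate gradients (see [18]), we apply the Cauchy–Schwarz inequality to this block of iterations. It gives
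$$P_k(F_{k+1-\ell}-F_{k+1})\ge\frac{\ell^2B_k^2}{1536KL}.$$
Combining this with (18), and using $\ell^2\le4K\kappa$ and $\ell/(K\kappa)\ge1/(2N)$, we find
$$\frac{F_{k+1-\ell}}{F_{k+1}}\ge1+\frac{\ell^2}{442368\,K\kappa}>\exp\Big(\frac{\ell^2}{5\cdot10^5K\kappa}\Big)\ge e^{\eta\ell}.$$
This contradicts (17). ∎

## 5. Worst-Case Examples

Let $q(x)=\frac12x^TAx$ with $A$ positive definite. A *warm run* on $q$ is an infinite sequence of states $(g_k,p_{k-1},B_k)$ obeying (6) and (8), with $h_k=B_k/G_k$, $R_k>0$ and $|S_k|\le\sigma R_k$. It starts from $B_1>0$ and a vector $p_0\ne0$ with $S_0=g_1^Tp_0=0$. Relation (7) and Lemma 2 remain valid, and (15) holds with $E_k=0$.

**Lemma 5** Assume (11). Every warm run, preceded by one extra step, is a run of Algorithm 1 on a $C^\infty$ function satisfying Assumption A. This function equals $q$ outside a small ball around the starting point, and the iterates converge to $0$.

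**Proof** Multiply all $p_k$ and $B_k$ by one constant so that $B_1=a+b$. Put $g_0=p_0/\|p_0\|^2$ and $x_0=x_1+\alpha_0g_0$. For large $\alpha_0$,
$$q(x_0)-q(x_1)=\tfrac12\alpha_0^2g_0^TAg_0\ge\delta\alpha_0\|g_0\|^2 .$$
Let $\chi$ be a smooth cutoff, equal to $1$ near $x_0$ and supported in a closed ball on which $q>q(x_1)$. Set
$$f(x)=q(x)+\chi(x)(g_0-Ax_0)^T(x-x_0).$$
Then $\nabla f(x_0)=g_0$, the step from $x_0$ to $x_1$ satisfies (5), and it produces the state $(g_1,p_0,a+b)$. All later iterates lie outside the ball. Theorem 2 and the decrease of $q$ give $x_k\to0$. ∎

We also use the Poincaré–Miranda theorem [19]: a continuous map from a box in $R^d$ to $R^d$ has a zero if, for each $i$, its $i$th component is positive on one face orthogonal to the $i$th axis and negative on the other.

**Theorem 5** There is an absolute constant $C$ with the following property. For all parameters satisfying (11) and all $\kappa\ge2$, there are a $C^\infty$ function of at most three variables and a run of Algorithm 1 for which Assumptions A and B hold and
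$$\lim_{k\to\infty}\big(f(x_k)-f(x^*)\big)^{1/k}\ge e^{-C/N}.$$

**Proof** By Lemma 5 it suffices to construct warm runs. Let $\varepsilon>0$ be a small absolute constant, to be fixed in parts (b) and (c).

**(a) The case $\sigma/\gamma\le4\varepsilon^{-3}$.** Here $N=O(\sqrt\kappa+\gamma\kappa)$. Put $\theta=1-\gamma=1/(a+b)$, and choose $\rho\in(0,1)$ so that
$$A=\mathrm{diag}\big((1-\rho)(1-\theta\rho),\ (1+\rho)(1+\theta\rho)\big)$$
has condition number $\kappa$. For $k\ge0$ let
$$g_k=\rho^k\big(\sqrt{1-\theta\rho},\ (-1)^k\sqrt{1+\theta\rho}\big),\qquad d_k=-\rho^k\Big(\frac1{\sqrt{1-\theta\rho}},\ \frac{(-1)^k}{\sqrt{1+\theta\rho}}\Big).$$
Substitution gives $g_{k+1}=g_k+Ad_k$, $g_{k+1}^Td_k=0$ and $d_{k+1}=-g_{k+1}+\theta\rho^2d_k$. With $p_k=-(\theta\rho^2)^{-k}d_k$ this is a warm run, along which $q$ is multiplied by $\rho^2$ at each step.

We have $\kappa\le4/((1-\rho)(1-\theta\rho))$ and $1-\theta\rho\ge\max\{1-\rho,\gamma\}$. Hence $1-\rho\le6/(\sqrt\kappa+\gamma\kappa)$. Also $2\le\kappa\le(1+\rho)^2/(1-\rho)^2$ gives $\rho\ge1/6$. Thus $\log(1/\rho)=O(1/N)$.

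In the remaining cases $\sigma/\gamma>4\varepsilon^{-3}$, and we put
$$\ell=\lfloor\sqrt{\varepsilon\sigma/\gamma}\rfloor,\quad m=2/\kappa,\quad A=\mathrm{diag}(m,1,2),\quad \hat A=\mathrm{diag}(1,2).$$
Then $\ell\ge1/\varepsilon$ and $\varepsilon\sigma/4\le\gamma\ell^2\le\varepsilon\sigma$. We split vectors as $g=(g^\circ,\hat g)\in R\times R^2$. We shall find a run whose last two coordinates make a half turn every $\ell$ steps, while the line search errors exactly offset the damping.

**(b) The case $\ell\sqrt m\le\varepsilon$.** Put $\omega=\gamma\ell^2+\ell\sqrt m\le2\varepsilon$. Take parameters
$$(M,s,w,u)\in[M_-,M_+]\times[0,\sigma/2]\times[w_-,w_+]\times[\tfrac14,\tfrac34],$$
where the positive absolute constants $M_\pm$ and $w_\pm$ are chosen below, before $\varepsilon$. Start from
$$B_1=1,\qquad p_0=\big((w\omega)^{-1/2},1,0\big),\qquad g_1=\big(u(w\omega)^{1/2},-u,\ell M\big),\tag{19}$$
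and take $\ell$ steps with
$$S_k=sB_k\sin(\pi k/\ell).$$
By induction and Lemma 2, $B_k$ increases and $R_k\ge(1-\sigma/2)B_k$, so these steps are admissible. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in all other parameters. For small $\varepsilon$, (12) shows that $\log B_{\ell+1}$ and $B_{\ell+1}-1$ both lie in $[\gamma\ell/4,3\gamma\ell]$. In particular $B_k=1+o(1)$, and
$$S_k-S_{k-1}=\frac s\ell\big(\pi\cos(\pi k/\ell)+o(1)\big).\tag{20}$$

*The limiting motion.* For $0\le\tau\le1$ consider the system
$$p'=\frac v{\|v\|^2},\qquad v'=-\frac{\hat Ap}{p^T\hat Ap},\qquad p(0)=(1,0),\quad v(0)=(0,M).\tag{21}$$
Its solution is
$$p=(\cos\psi,\sin\psi),\quad v=\frac{M(-\sin\psi,\cos\psi)}{\sqrt{1+\sin^2\psi}},\quad \psi'=\frac{\sqrt{1+\sin^2\psi}}M,\quad\psi(0)=0 .$$
The angle $\psi(1)$ is strictly decreasing in $M$, and equals $\pi$ for some $M_0$. At $M_0$ we have $\psi(1/2)=\pi/2$. Since $v^T\hat Ap$ has the sign of $\sin2\psi$, the integral
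$$I(M)=2\pi\int_0^1\cos(\pi\tau)\,v^T\hat Ap\,d\tau$$
is positive at $M_0$. Fix $M_-<M_0<M_+$ so that $I(M)>0$ and $|\psi(1)-\pi|<\pi/2$ on $[M_-,M_+]$.

We claim that, for $0\le k\le\ell$,
$$\hat p_k=p(k/\ell)+o(1),\quad \frac{\hat g_{k+1}}\ell=v(k/\ell)+o(1),\quad \frac{p_k^\circ}{p_0^\circ}=1+o(1),\quad \frac{g_{k+1}^\circ}{g_1^\circ}=1+o(1).\tag{22}$$
Suppose that, up to some step, the first two quantities stay in a small fixed neighborhood of the solution of (21) and the last two stay in $[1/2,2]$. Then $(g^\circ)^2=O(\omega)$ and $m(p^\circ)^2=O(m/\omega)=o(\ell^{-2})$. By (8) and (20),
$$h_k=\frac{1+o(1)}{\|\hat g_k\|^2},\qquad t_k=\frac{1+o(1)}{\hat p_k^T\hat A\hat p_k}.$$
The relative changes of $p^\circ$ and $g^\circ$ in one step are therefore $O(\omega/\ell^2)$ and $O(m/\omega)$, both $o(\ell^{-2})$. The pair $(\hat p,\hat g/\ell)$ performs an Euler step of length $1/\ell$ for (21), with error $o(1/\ell)$. Its initial error is $O(1/\ell)$. The discrete Gronwall inequality now shows that the supposed bounds persist through all $\ell$ steps and that (22) holds.

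*Closing the orbit.* Define four continuous functions of $(M,s,w,u)$:
$$\Phi_1=(\hat p_\ell)_2,\qquad \Phi_2=J_{\ell+1}-B_{\ell+1}^2J_1,$$
$$\Phi_3=\log\frac{g_{\ell+1}^\circ p_\ell^\circ}{uB_{\ell+1}},\qquad \Phi_4=\log\|\hat p_\ell\|-\log\frac{p_\ell^\circ}{p_0^\circ}.$$
We check their signs for small $\varepsilon$.

First, $\Phi_1=\sin\psi(1)+o(1)$ is negative at $M_-$ and positive at $M_+$.

Second, (19) gives
$$J_1=(u^2w\omega+u^2+\ell^2M^2)\Big(1+\frac m{w\omega}\Big)+(m-1)u=\ell^2(M^2+o(1)).\tag{23}$$
By (22), both $Z_k/\ell$ and $Z_k'/\ell$ equal $(v^T\hat Ap)(k/\ell)+o(1)$. Summing (15) and using (20), we get
$$\Phi_2=s\ell\big(I(M)+o(1)\big)-(B_{\ell+1}-1)\ell^2\big(2M^2+o(1)\big).$$
This is negative at $s=0$. It is positive at $s=\sigma/2$, because $(B_{\ell+1}-1)\ell^2\le3\varepsilon\sigma\ell$.

Third, (22) gives constants $c_1,C_1>0$, independent of $w_\pm$, with
$$c_1\frac{w\omega}\ell\le\log\frac{p_\ell^\circ}{p_0^\circ}\le C_1\frac{w\omega}\ell,\qquad c_1\frac{\ell m}{w\omega}\le\log\frac{g_1^\circ}{g_{\ell+1}^\circ}\le C_1\frac{\ell m}{w\omega}.\tag{24}$$
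Each of $\gamma\ell^2$ and $\ell\sqrt m$ is at most $\omega$, and one of them is at least $\omega/2$. Hence
$$\ell\Phi_3/\omega\ge c_1w-C_1/w-3,$$
while for $w\le1$,
$$\ell\Phi_3/\omega\le C_1w-\min\{c_1/4,1/8\}.$$
Fix $w_+$ large and $w_-$ small, so that $\Phi_3$ is positive at $w_+$ and negative at $w_-$.

Fourth, (7) and (22) give
$$\|\hat p_k\|^2-\|\hat p_{k-1}\|^2=h_k\big(1+2S_{k-1}-2u+o(1)\big).$$
Here $h_k$ is of order $\ell^{-2}$ and $|2S_{k-1}|\le\frac14+o(1)$. Also $\log(p_\ell^\circ/p_0^\circ)=o(1/\ell)$ by (24). So $\Phi_4$ is positive at $u=1/4$ and negative at $u=3/4$.

By the Poincaré–Miranda theorem, the four functions have a common zero. At that zero, put $D=\mathrm{diag}(1,-1,-1)$, $c_p=\|\hat p_\ell\|$ and $c_g=B_{\ell+1}/c_p$. From $\Phi_1=\Phi_4=0$ and (22) we get $p_\ell=c_pDp_0$. From $\Phi_3=0$ and $S_\ell=0$ we get
$$g_{\ell+1}=c_gD\big(u(w\omega)^{1/2},-u,\ell M'\big),$$
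where $M'>0$ by (22). Now $J_{\ell+1}/B_{\ell+1}^2$ is the exact expression in (23) with $M'$ in place of $M$. That expression is strictly increasing in $M>0$, so $\Phi_2=0$ forces $M'=M$. Thus
$$(g_{\ell+1},p_\ell,B_{\ell+1})=(c_gDg_1,\ c_pDp_0,\ c_gc_pB_1).$$

The recurrences and the line search conditions are invariant under this transformation. Repeating the $\ell$ steps therefore gives a warm run with $q(x_{k+\ell})=c_g^2q(x_k)$. By (24),
$$\frac1\ell\log\frac1{c_g}=O\Big(\frac m\omega\Big)=O\Big(\frac1{\gamma\ell^2\kappa+\ell\sqrt\kappa}\Big).$$
Once $\varepsilon$ is fixed, $\ell^2$ is of order $K$, and $K=O(\kappa)$ in the present case. So the last bound is $O(1/N)$.

**(c) The case $\ell\sqrt m>\varepsilon$.** Now $\kappa=O(K)$ and $N=O(K)$. Start from $B_1=1$, $p_0=(0,1,0)$ and $g_1=(0,0,\ell M)$, with the same $S_k$. The first coordinate stays zero. The first two estimates in (22) and the signs of $\Phi_1,\Phi_2$ hold as before, with $J_1=\ell^2M^2$.

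A common zero of $\Phi_1,\Phi_2$ in $(M,s)$ again gives a warm run with $q(x_{k+\ell})=c_g^2q(x_k)$. By (7), $c_p^2=1+O(1/\ell)$, and $c_g\ge1/c_p$. Hence $\ell^{-1}\log(1/c_g)=O(\ell^{-2})=O(1/N)$. ∎

Theorems 4 and 5 give the four regimes in Table 1, where $\gamma_1=\min\{\sigma,1/(\sigma\kappa)\}$ and $\gamma_2=\max\{\sigma,\kappa^{-1/2}\}$.

**Table 1. Worst-case asymptotic number of iterations per digit, under (11) and $\kappa\ge2$**

| Damping | Order |
|---|---|
| $\gamma_2\le\gamma<1$ | $\gamma\kappa$ |
| $\gamma_1\le\gamma\le\gamma_2$ | $\sqrt\kappa+\sigma\kappa$ |
| $\sigma/\kappa\le\gamma\le\gamma_1$ | $\sqrt{\sigma\kappa/\gamma}$ |
| $0<\gamma\le\sigma/\kappa$ | $\sigma/\gamma$ |

The values of $\lambda$ and $\mu$ allowed in [1] all lie in the first row and cost order $\kappa$, as steepest descent does. The second row is optimal, since $N\ge\sqrt\kappa+\sigma\kappa$. The choice $\lambda=-1$, $\mu=\kappa^{-1/2}$, that is,
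$$\beta_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2-g_{k-1}^Td_{k-1}/(1+\sqrt\kappa)},$$
satisfies (11) and attains this order for every $\sigma\le1/4$. Taking $\sigma=\kappa^{-1/2}/4$ in (4) shows that no other order of damping is optimal for all tolerances.

These statements are asymptotic, and the constants have not been optimized. The functions in Theorem 5 are quadratic except near the starting point, where they need not be convex. We have not determined the rate for $1/4<\sigma\le1/2$ or in the strip $\lambda_*\le\lambda<-1-\mu+2\mu\sigma$.
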